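\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lres}{L_{\rm res}}
\newcommand{\ASCD}{\textsc{AsySCD}}

\title{The Tail Exponent of Asynchronous Stochastic Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serial stochastic coordinate descent never increases the objective. We ask how large the error of the asynchronous method can become during a run, in the regime where linear speedup is known. The largest error has a power-law tail, and we find its worst-case exponent, including the leading constant, for smooth convex problems with or without separable constraints. For $n$ variables, unit steplength parameter, and delay $3\le\tau=o(\sqrt n\Lmax/\Lres)$, the exponent is $(\frac32+o(1))\log_3\big(n\Lmax^2/(\tau\Lres^2)\big)$. If $\Lres/\Lmax$ is bounded, every unconstrained convex quadratic attains this value under constant delay, from a generic starting point. It follows that the factor $1/\eta$ in the known complexity bound for confidence $1-\eta$ can be lowered to a power $\eta^{-o(1)}$, which we identify. Unlike in the serial method, it cannot be lowered to any power of $\log(1/\eta)$.
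\end{abstract}

\noindent\textbf{Keywords:} Asynchronous Coordinate Descent, Heavy Tails, High-Probability Complexity

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\Omega}\ f(x),\qquad \Omega=\Omega_1\times\dots\times\Omega_n,
\end{equation}
where $f:\R^n\to\R$ is smooth and convex and each $\Omega_i$ is a closed interval, possibly all of $\R$. In the \ASCD{} algorithm of \citet{LWRBS}, processors update random coordinates of a shared vector, using partial derivatives that may be $\tau$ updates old. For $\tau$ up to order $\sqrt n$, the \emph{expected} error obeys the serial bound, to within a constant.

Much less is known about a single run. For general convex $f$, the unconstrained analysis of \citet{LWRBS} assumes that all iterates stay within a fixed distance of the solution set (their Assumption~1). Their iteration counts for confidence $1-\eta$ (their Theorems~3 and~6) grow like $1/\eta$, whereas the serial count grows like $\log(1/\eta)$. Both points lead to the same question: \emph{how far uphill can a run go, and with what probability?}

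There is a simple way to go uphill. Let the steplength be $\gamma/\Lmax$, and suppose that $b$ updates of one coordinate all use the same read. On a quadratic, they can multiply the error by $(\gamma b-1)^2$. This takes $b-1$ coincidences, so the best growth factor per coincidence is $\rho^2$, where
\begin{equation}\label{eq:rho}
\rho:=\max_{b\in\mathbb N,\ b>2/\gamma}\ (\gamma b-1)^{1/(b-1)} .
\end{equation}
We prove that no convex function, separable constraint, or pattern of delays offers a cheaper way. The largest error of a run exceeds $u$ times the initial error with worst-case probability about $u^{-\kappa}$, where
\begin{equation}\label{eq:kappa}
\kappa:=\frac{1}{2\log\rho}\,\log\frac{n\Lmax^2}{\tau\Lres^2}.
\end{equation}
The price of confidence $1-\eta$ in the sublinear rate is then about $\eta^{-1/\kappa}$, and this is also sharp. We show too that the bounded-iterate assumption fails on essentially every quadratic.

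Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:alg} fixes the model. Upper bounds are stated in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conc} lists what remains open. All proofs are in the appendices.

\subsection*{Notation and Assumptions}
\begin{itemize}
\item $e_i$ is the $i$th unit vector, $\|\cdot\|$ is the Euclidean norm, and $a_+:=\max\{a,0\}$.
\item The solution set $S$ of \eqref{eq:prob} is nonempty, and $f^*$ is the optimal value.
\item $x^*$ is the point of $S$ nearest to the starting point $x_0\in\Omega$, and $R_0:=\|x_0-x^*\|$.
\item $F_j:=f(x_j)-f^*$ is the error after $j$ updates.
\item $b_\gamma$ is a maximizer in \eqref{eq:rho}. For example, $b_1=4$ with $\rho=3^{1/3}$, and $b_{1/2}=8$ with $\rho=3^{1/7}$.
\end{itemize}

\subsection*{Lipschitz Constants}
We use constants $\Lres\ge\Lmax>0$ such that
\[
|\nabla_if(x+te_i)-\nabla_if(x)|\le\Lmax|t|,\qquad
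\|\nabla f(x+te_i)-\nabla f(x)\|\le\Lres|t|
\]
for all $i$, $t$, and $x\in\R^n$. These are the constants of \citet{LWRBS}, except that we require the bounds outside $\Omega$ as well. Set
\[
\Lambda:=\frac{\Lres}{\Lmax},\qquad
\delta:=\frac{\tau\Lambda}{\sqrt n},\qquad
\omega:=\frac{\tau\Lambda^2}{n}=\frac{\delta^2}{\tau},
\]
so that $\kappa=\log(1/\omega)/(2\log\rho)$. The speedup conditions of \citet{LWRBS} imply $\delta\le1/5$. The number $\omega$ measures the chance of a coincidence. For instance, if the Hessian is block diagonal with all-ones blocks of size $\Lambda^2$, then $\omega$ is the expected number of $\tau$ consecutive updates that fall in a given block.

\section{Related Work}\label{sec:related}

For \emph{serial stochastic coordinate descent}, \citet{Nesterov} proved rates in expectation. \citet{RT} obtained single-run bounds with logarithmic dependence on $1/\eta$. Their argument uses monotonicity of the objective along every path, which is lost under asynchrony.

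Work on \emph{asynchronous coordinate descent} has concentrated on expected errors. Besides \citet{LWRBS}, see \citet{ADG} and \citet{CM} for linear systems, and \citet{LW} for inconsistent reads. \citet{CCTa,CCTb} allow index-dependent delays and determine the admissible parallelism in that model. The closest result to ours is that of \citet{TSV}. They prove almost sure convergence of the iterates and the $1/j$ rate in expectation, for delays of order $\sqrt n/\Lambda$ and without assuming bounded iterates. Markov's inequality turns their rate into a bound with the factor $1/\eta$. \citet{SHY} give pathwise guarantees, but with steplengths of order $1/\tau$, which forgo the speedup. We know of no earlier result on the tail exponent of the method.

\emph{Power laws from multiplicative noise} go back to \citet{Kesten}. They were found in stochastic gradient descent by \citet{GSZ} and \citet{HM}, where the serial iteration itself can expand. Recent work on asynchronous methods with heavy tails, such as \citet{WL}, assumes such tails in the gradient noise. Here the derivatives are exact, and the tails are caused by the delay.

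Several of our \emph{tools} are classical. We use the stability criterion of \citet{LM} for a scalar delayed recursion, an exponential supermartingale as in \citet{Freedman}, and level-by-level stopping as in \citet{Burkholder}. Arguing from an extremal past time is familiar for scalar delay equations \citep{Yorke}. Lemma~\ref{lem:energy} and the drift computation in Lemma~\ref{lem:sum} are conditional versions of standard estimates for asynchronous methods; compare \citet{LWRBS} and \citet{TSV}.

\section{Algorithm}\label{sec:alg}

We study Algorithm~1 of \citet{LWRBS}:
\begin{equation}\label{eq:alg}
x_{j+1}=\mathcal P_\Omega\Big(x_j-\frac{\gamma}{\Lmax}\nabla_{i(j)}f(x_{k(j)})\,e_{i(j)}\Big),
\qquad (j-\tau)_+\le k(j)\le j .
\end{equation}
Here $\mathcal P_\Omega$ is the Euclidean projection, $0<\gamma\le1$, and $\tau\ge1$. The history $\cF_j$ determines $i(0),\dots,i(j-1)$ and $k(0),\dots,k(j)$. The index $i(j)$ is uniform on $\{1,\dots,n\}$ and independent of $\cF_j$. We write $\E_j$ and $\PP_j$ for conditioning on $\cF_j$.

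The upper bounds thus allow delays that depend on the past in any way. The lower bounds use only the \emph{constant delay} $k(j)=(j-\tau)_+$, which describes $\tau+1$ equally fast processors.

\section{Upper Bounds for the Smooth Convex Case}\label{sec:upper}

The results of this section cover the constrained and unconstrained cases together, and are proved in Appendix~\ref{app:upper}. The first is deterministic. It explains why the constant $\rho$ does not depend on the problem.

\begin{theorem}\label{thm:det}
For every sequence of indices and all read times $0\le k(j)\le j$, we have
\[
F_j\le\rho^{2(j-1)}F_0,\qquad j=1,2,\dots.
\]
\end{theorem}

Equality holds at $j=b_\gamma$ when $f(x)=x^2/2$ on $\R$ and every update reads $x_0$. The main theorem comes from showing that, for random indices, $j-1$ can in effect be replaced by the number of coincidences.

\begin{theorem}\label{thm:tail}
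For each $\zeta\in(0,1)$ there are $\delta_0>0$ and $C$, depending only on $\gamma$ and $\zeta$, such that if
\begin{equation}\label{eq:delay}
\tau\le\delta_0\,\frac{\sqrt n\,\Lmax}{\Lres},
\end{equation}
then
\[
\PP\Big(\sup_{j\ge0}F_j>Cu\,F_0\Big)\le u^{-(1-\zeta)\kappa}\qquad\text{for all }u\ge1 .
\]
\end{theorem}

Condition \eqref{eq:delay} is the usual condition for linear speedup, with a smaller constant. The bound covers the whole infinite run. It needs neither strong convexity nor bounded level sets.

The proof separates large updates from small ones. A large update can do harm only if the preceding $\tau$ updates have disturbed the gradient, and each such event has probability $\omega^{1-o(1)}$. A refinement of Theorem~\ref{thm:det} limits the growth to a factor $\rho^2$ per event. The small updates are far more numerous, but their combined effect is shown to be negligible.

The last result of this section is the high-probability complexity estimate.

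\begin{theorem}\label{thm:rate}
For each $\zeta\in(0,1)$ there are $\delta_0>0$ and $C$, depending only on $\gamma$ and $\zeta$, with the following property. Suppose that \eqref{eq:delay} holds, and let $p:=(1-\zeta)\kappa$, $\eta\in(0,1)$, and $j\ge1$. Then each of the bounds
\begin{align}
F_j&\le C\,\frac{n(\Lmax R_0^2+F_0)}{j}\ \eta^{-1/p}\log^3\frac2\eta,\label{eq:rate}\\
\sup_{t\ge0}\|x_t-x^*\|&\le R_0+C\sqrt{F_0/\Lmax}\ \eta^{-1/(2p)}\log\frac2\eta\label{eq:dist}
\end{align}
holds with probability at least $1-\eta$.
\end{theorem}

For $\gamma=1$, bounded $\Lambda$, and $\tau=o(\sqrt n)$, the bound \eqref{eq:rate} lowers the power of $1/\eta$ from $1$ to $O(1/\log n)$. The bound \eqref{eq:dist} is a substitute for the assumption of bounded iterates.

\section{Lower Bounds for the Quadratic Case}\label{sec:lower}

Throughout this section $\Omega=\R^n$ and the delay is constant. Proofs are in Appendix~\ref{app:lower}. We first show that the exponents in Theorems~\ref{thm:tail} and~\ref{thm:rate} cannot be improved.

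\begin{theorem}\label{thm:lower}
Let $n$, $\tau$, $\Lmax$, and $\Lres$ satisfy $\delta\le1/5$. Let $b$ be an integer with $2/\gamma<b\le\tau+1$, and set
\[
\kappa_b:=\frac{(b-1)\log(8b/\omega)}{2\log(\gamma b-1)} .
\]
\begin{itemize}
\item[(a)] There are a convex quadratic obeying these Lipschitz bounds and a point $x_0\notin S$ such that
\[
\PP\Big(\sup_jF_j\ge uF_0\Big)\ge(\gamma^2b^2u)^{-\kappa_b}\qquad\text{for all }u\ge1.
\]
\item[(b)] If $\Lambda^2\ge2$, $0<\eta\le1/160$, and $j\ge2n\log(1/\eta)$, there are such a quadratic and a point $x_0\notin S$ for which, with probability at least $\eta$,
\[
F_j\ge\frac{n\Lmax R_0^2}{625\,\gamma^2b^2\,j}\,(160\eta)^{-1/\kappa_b}.
\]
\end{itemize}
\end{theorem}

For $b=b_\gamma$, the difference $\kappa_b-\kappa$ depends only on $\gamma$. Some $b$ is admissible whenever $\gamma>2/(\tau+1)$, so a constant steplength avoids power laws in the worst case only if it is of order $1/\tau$. Part~(b) rules out a single-run $1/j$ bound that is polylogarithmic in $1/\eta$.

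The phenomenon is not confined to special examples.

\begin{theorem}\label{thm:every}
Let $f$ be any convex quadratic, with Hessian $Q$. Suppose that $Q_{ii}=\Lmax$ and $\nabla_if(x_0)\ne0$ for some $i$.
\begin{itemize}
\item[(a)] If $\gamma>2\sin\frac{\pi}{4\tau+2}$, then $\PP(\sup_j\operatorname{dist}(x_j,S)>R)>0$ for every $R$.
\item[(b)] For each $\zeta>0$ there is $\delta_0>0$, depending only on $\gamma$ and $\zeta$, such that if $\tau\ge b_\gamma-1$ and \eqref{eq:delay} holds, then
\[
\PP\Big(\sup_jF_j\ge uF_0\Big)\ge c\,u^{-(1+\zeta)\log(n\Lambda/\tau)/(2\log\rho)}\qquad\text{for all }u\ge1,
\]
where $c>0$ depends on the instance but not on $u$.
\end{itemize}
\end{theorem}

The steplengths in the corollaries of \citet{LWRBS} satisfy $\gamma\ge1/2>2\sin(\pi/14)$. By part~(a), their Assumption~1 fails on all these quadratics as soon as $\tau\ge3$. (The $1/j$ rate in expectation survives, by \citealp{TSV}.) Combining the upper and lower bounds gives the following summary.

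\begin{corollary}
Let $p^*:=\sup\{p:\E\sup_jF_j^p<\infty\}$. Fix $\gamma$, and let $\delta\to0$ with $\tau\ge b_\gamma-1$. The infimum of $p^*$ over all problems \eqref{eq:prob}, starting points, and delay rules with given $n,\tau,\Lmax,\Lres$ is $(1+o(1))\kappa$. If $\Lambda$ stays bounded, then every instance in Theorem~\ref{thm:every} has
\[
p^*=(1+o(1))\frac{\log(n/\tau)}{2\log\rho}.
\]
\end{corollary}

\section{Conclusion}\label{sec:conc}

In the regime of linear speedup, \ASCD{} matches the serial method in expectation but has power-law tails. The exponent is the ratio of the logarithmic cost of a coincidence to the logarithmic growth that one coincidence can produce. Since it increases with $\log(n/\tau)$, a single run is much more reliable than Markov's inequality suggests.

The upper bounds are asymptotic in $\delta$, and we have not tried to make $\delta_0$ or $C$ numerically useful. They rely on consistent reads and on delays that do not depend on the current index. We do not know the exponent without these assumptions, nor for the sampling without replacement used in practical implementations.

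\appendix

\section{Proofs for the Smooth Convex Case}\label{app:upper}

Dividing $f$ by $\Lmax$, we assume in both appendices that $\Lmax=1$ and $\Lres=\Lambda$. Let $g^*:=\nabla f(x^*)$, and define
\begin{gather*}
D(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\\
\phi(x):=D(x,x^*),\qquad \psi_i(x):=g_i^*\,(x-x^*)_i,\qquad \psi:=\textstyle\sum_i\psi_i .
\end{gather*}
Then $f-f^*=\phi+\psi$ and $\phi\ge0$ on $\R^n$. Each $\psi_i$ is nonnegative on $\Omega$, because $x^*$ is optimal and $\Omega$ is a product. We also set
\[
Y_t:=\sqrt{2F_t},\qquad M_t:=\max\{Y_r:(t-\tau)_+\le r\le t\}.
\]
Statements conditioned on a fixed time $\nu$ extend to stopping times, by splitting according to the value of the stopping time. We begin with two preliminary lemmas.

\begin{lemma}\label{lem:smooth}
For all $x,y\in\R^n$ and $I\subset\{1,\dots,n\}$,
\[
\tfrac12\|\nabla f(y)-\nabla f(x)\|_\infty^2\le D(y,x)\le\tfrac12\|y-x\|_1^2,
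\qquad
\sum_{i\in I}\nabla_i\phi(x)^2\le2\Lambda\sqrt{|I|}\,\phi(x).
\]
In particular, $\|\nabla\phi\|_\infty^2\le2\phi$ and $\|\nabla\phi\|^2/n\le2\phi\,\delta/\tau$.
\end{lemma}

\begin{proof}
A coordinate step from $y$ lowers the nonnegative function $D(\cdot,x)$ by at least $\frac12(\nabla_if(y)-\nabla_if(x))^2$, which gives the first inequality. The second follows from convexity, since $y$ is a convex combination of the points $x\pm\|y-x\|_1e_i$. For $h$ supported on $I$ we have $\|\nabla\phi(x+h)-\nabla\phi(x)\|\le\Lambda\|h\|_1\le\Lambda\sqrt{|I|}\,\|h\|$. A gradient step for $\phi\ge0$ on the coordinates in $I$ now gives the third.
\end{proof}

For the update at time $t$, with $i=i(t)$, write
\[
d_t:=(x_{t+1}-x_t)_i,\quad \hat g_t:=\nabla_if(x_{k(t)}),\quad
\xi_t:=\nabla_if(x_t)-\hat g_t,\quad \pi_t:=-\hat g_td_t .
\]
Projection gives $d_t=-\gamma\vartheta_t\hat g_t$ with $\vartheta_t\in[0,1]$, so $\pi_t\ge d_t^2$. Hence
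\begin{equation}\label{eq:descent}
F_{t+1}\le F_t-\pi_t+\xi_td_t+\tfrac12d_t^2\le F_t-\tfrac14\pi_t+\chi_t,
\end{equation}
where $\chi_t:=(|\xi_td_t|-d_t^2/4)_+\le\min\{\xi_t^2,|\xi_td_t|\}$. From $d_t^2\le\pi_t=-\nabla_i\phi(x_{k(t)})d_t-g_i^*d_t$ and $g_i^*d_t\ge-\psi_i(x_t)$, we also get
\begin{equation}\label{eq:step}
g_i^*d_t\le|\nabla_i\phi(x_{k(t)})\,d_t|,\qquad
d_t^2\le\nabla_i\phi(x_{k(t)})^2+2\psi_i(x_t).
\end{equation}
If $M_t\le B$ and $0<\theta\le B$, these facts and Lemma~\ref{lem:smooth} yield
\begin{equation}\label{eq:crude}
|\xi_t|\le2B,\quad d_t^2\le2B^2,\quad Y_{t+1}\le3B,\quad
\E_td_t^2\le\frac{2B^2\delta}{\tau},\quad
\PP_t(|d_t|>\theta)\le\frac{6B^4}{\theta^4}\,\frac{\omega}{\tau}.
\end{equation}
For the last bound, note that at most $4\Lambda^2B^4/\theta^4$ indices have $\nabla_i\phi(x_{k(t)})^2>\theta^2/2$, and at most $2B^2/\theta^2$ have $2\psi_i(x_t)>\theta^2/2$.

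\begin{lemma}\label{lem:energy}
For all $J\ge\nu$,
\begin{equation}\label{eq:comp}
\sum_{t=\nu}^{J-1}\E_t\xi_t^2\le2\delta^2\sum_{t=\nu}^{J-1}d_t^2+8\delta M_\nu^2 .
\end{equation}
If $\delta\le1/5$, then $\E_\nu\sum_{t\ge\nu}d_t^2\le\E_\nu\sum_{t\ge\nu}\pi_t\le13M_\nu^2$ and $\E_\nu\sum_{t\ge\nu}\xi_t^2\le14\delta M_\nu^2$.
\end{lemma}

\begin{proof}
We have $\E_t\xi_t^2=\|\nabla f(x_t)-\nabla f(x_{k(t)})\|^2/n$. Split this difference at $k':=\max\{k(t),\nu\}$. The first part satisfies
\[
\tfrac1n\|\nabla f(x_t)-\nabla f(x_{k'})\|^2\le\frac{\delta^2}{\tau}\sum_{r=k'}^{t-1}d_r^2 .
\]
The second part vanishes unless $t<\nu+\tau$, and its squared norm divided by $n$ is at most $4M_\nu^2\delta/\tau$ by Lemma~\ref{lem:smooth}. Summing over $t$ gives \eqref{eq:comp}.

The quantity $A:=\E_\nu\sum_{t=\nu}^{J-1}\pi_t$ is finite. By \eqref{eq:descent} and \eqref{eq:comp}, $A/4\le M_\nu^2/2+2\delta^2A+8\delta M_\nu^2$, so $A\le13M_\nu^2$. Substitute this in \eqref{eq:comp} and let $J\to\infty$.
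\end{proof}

The next lemma is the source of the sharp constant. It uses two consequences of \eqref{eq:rho}:
\begin{equation}\label{eq:rhofacts}
\gamma b\le1+\rho^{b-1}\quad(b\ge1),\qquad \rho\ge3^{\gamma/4}.
\end{equation}
The second follows by taking $b=\lceil4/\gamma\rceil$.

\begin{lemma}\label{lem:growth}
Let $\cH\subset\{0,\dots,j-1\}$ have $b\ge1$ elements. For $r\in K:=\{k(t):t\in\cH\}$, set
\begin{gather*}
b_r:=|\{t\in\cH:t\ge r\}|,\qquad q_r:=\rho^{\min\{b_r,\,b-1\}},\\
A_r:=\tfrac12\|\nabla\phi(x_j)-\nabla\phi(x_r)\|_\infty^2+(q_r^2-1)\phi(x_r).
\end{gather*}
There are $k\in K$ and $\lambda_1,\dots,\lambda_n\in[1,q_k^2]$ such that the vector $G$ with $G_i:=\nabla_i\phi(x_j)+\lambda_ig_i^*$ satisfies
\begin{equation}\label{eq:heavy}
\sum_{t\in\cH,\ t\ge k}G_{i(t)}d_t\le A_k
\end{equation}
and, for every $x\in\Omega$,
\begin{equation}\label{eq:base}
F_j\le\phi(x)+q_k^2\psi(x)+\langle G,x_j-x\rangle-\tfrac12\|\nabla\phi(x_j)-\nabla\phi(x)\|_\infty^2 .
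\end{equation}
In particular, with $z:=\sum_{k\le t<j,\ t\notin\cH}d_te_{i(t)}$,
\begin{equation}\label{eq:growth}
F_j\le q_k^2F_k+\langle G,z\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:base} holds for any $\lambda_i\in[1,q_k^2]$. To see this, add
\begin{align*}
\phi(x_j)&=\phi(x)+\langle\nabla\phi(x_j),x_j-x\rangle-D(x,x_j),\\
\psi(x_j)&\le\sum_i\lambda_i\psi_i(x_j)\le q_k^2\psi(x)+\sum_i\lambda_ig_i^*(x_j-x)_i,
\end{align*}
and use Lemma~\ref{lem:smooth}. Then \eqref{eq:growth} follows from \eqref{eq:heavy} and from \eqref{eq:base} at $x=x_k$. It remains to prove \eqref{eq:heavy}.

Let $k$ maximize $A_r/(1+q_r)$ over $r\in K$. Let $\beta$ be the maximum, and put $q:=q_k$. Fix a coordinate $i$, oriented so that $s:=g_i^*\ge0$, and put $a:=-\nabla_i\phi(x_j)$. For $r\in K$ and $c:=\nabla_i\phi(x_r)$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:ellipse}
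(a+c)^2+(q_r^2-1)c^2\le2(1+q_r)\beta .
\end{equation}
Since $(u+v)^2+(q_r^2-1)v^2-2(1+q_r)uv=(u-q_rv)^2$, it follows that
\begin{equation}\label{eq:uv}
uv\le\beta\qquad\text{whenever }u+v=a+c\text{ and }|v|\le|c| .
\end{equation}
An update $t\in\cH$ with $i(t)=i$ and $k(t)=r$ contributes $G_id_t=\gamma\vartheta_tP$, where
\[
P:=(a-\lambda_is)(c+s).
\]
We choose $\lambda_i$, independently of $r$, according to three cases.

If $a\le s$, take $\lambda_i=1$. Then $P>0$ forces $c+s<0$, so that $|c+s|\le|c|$, and \eqref{eq:uv} gives $P\le\beta$.

If $s<a\le q^2s$, take $\lambda_i=a/s$. Then $P=0$.

If $a>q^2s$, take $\lambda_i=q^2$. Here we need two estimates. First suppose that $q_r\le q^2$ and $P>0$. Then
\begin{equation}\label{eq:P1}
P\le(a-q_rs)(c+s)\le\frac{(a+q_rc)^2}{4q_r}\le\frac{(a+c)^2+(q_r^2-1)c^2}{2(1+q_r)}\le\beta,
\end{equation}
where the third inequality is equivalent to $(q_r-1)(a-q_rc)^2\ge0$. Second, suppose that $q>1$ and $r$ is arbitrary. Applying \eqref{eq:ellipse} at $k$, and minimizing its left side over $c$, gives $a^2/q^2\le2\beta/(q-1)$. For the read $r$, \eqref{eq:uv} gives $c\le\beta/a$. With $y:=q^2s/a\in[0,1)$, we obtain
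\begin{equation}\label{eq:P2}
P\le\beta(1-y)\Big(1+\frac{2y}{q-1}\Big)\le
\begin{cases}\beta,&q\ge3,\\[2pt] \dfrac{(q+1)^2}{8(q-1)}\,\beta,&1<q<3.\end{cases}
\end{equation}
The final bound in \eqref{eq:P2} is at least $\beta$, so it is valid in all three cases.

We now sum over the $b_k$ updates in \eqref{eq:heavy}. If $b_k\ge b-1$, then $q=\rho^{b-1}\ge q_r$ for all $r$. So $P\le\beta$ always, by \eqref{eq:P1}, and the sum is at most $\gamma b\beta\le(1+q)\beta=A_k$.

Otherwise $q=\rho^{b_k}>1$, and we use \eqref{eq:P2}. If $q\ge3$, the sum is at most $\gamma b_k\beta\le(1+q)\beta$. If $q<3$, then \eqref{eq:rhofacts} gives
\[
\gamma b_k\le4\log_3q\le8\tanh\big(\tfrac12\log q\big)=\frac{8(q-1)}{q+1}.
\]
The second inequality holds by concavity in $\log q$, with equality at $q=1$ and $q=3$. So the sum is again at most $(1+q)\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
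Take $\cH=\{0,\dots,j-1\}$ in Lemma~\ref{lem:growth}. Then $z=0$, so $F_j\le\rho^{2\min\{j-k,\,j-1\}}F_k$ for some $k<j$. The claim follows by induction.
\end{proof}

We shall use the following standard inequality. If $U_t\in[0,\bar u]$ is $\cF_{t+1}$-measurable, then
\begin{equation}\label{eq:ville}
\PP_\nu\Big(\sum_{t=\nu}^{J-1}U_t>2\sum_{t=\nu}^{J-1}\E_tU_t+y\ \text{ for some }J\Big)\le e^{-y/\bar u}.
\end{equation}
Indeed, $\E_te^{U_t/\bar u}\le e^{2\E_tU_t/\bar u}$, and the maximal inequality for nonnegative supermartingales applies.

\begin{lemma}\label{lem:stage}
For each integer $m\ge1$ there is $\delta_0=\delta_0(\gamma,m)>0$ such that, if $\delta\le\delta_0$, then for every $\nu$,
\[
\PP_\nu\Big(\sup_{j\ge\nu}Y_j>6\rho^mM_\nu\Big)\le\omega^m .
\]
\end{lemma}

\begin{proof}
If $M_\nu=0$, all later updates vanish by \eqref{eq:step}. Otherwise rescale $x$ by $1/M_\nu$ and $f$ by $1/M_\nu^2$, so that $M_\nu=1$. Put
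\[
B:=6\rho^m,\qquad \alpha:=\frac1{2m+2},\qquad \theta:=\frac{1}{\log^2(1/\omega)},\qquad
T:=\inf\{j\ge\nu:Y_j>B\}.
\]
In this proof a \emph{step} is an update at a time $\nu\le t<T$, so \eqref{eq:crude} holds at every step. Constants $C,c>0$ depend only on $\gamma$ and $m$. Since $\omega\le\delta_0^2$ and $\tau\le1/\omega$, we have $\theta\to0$ and $\tau^2e^{-c/\theta}=o(\omega^m)$ as $\delta_0\to0$. We exclude three events of probability $o(\omega^m)$, and then show that $T=\infty$.

\smallskip\noindent\emph{1. Conflicts are rare.}
Call a step \emph{heavy} if $|d_t|>\theta$, and \emph{light} otherwise. For $t\ge\nu+\tau$ let
\[
\Gamma_t:=\sum_{r=t-\tau}^{t-1}\Big(d_r^2+\tfrac12\big(\nabla_{i(r)}f(x_r)-\nabla_{i(r)}f(x_{t-\tau})\big)^2\Big).
\]
Call $t$ \emph{exposed} if $t<\nu+\tau$ or $\Gamma_t>\theta^2$. This event is in $\cF_t$. A \emph{conflict} is a step that is heavy and exposed. A heavy step that comes at most $\tau$ iterations after another heavy step is therefore a conflict.

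Coordinate smoothness gives $D(x_r,x_{t-\tau})\le\Gamma_t$ for $t-\tau\le r\le t$. By Lemma~\ref{lem:smooth}, $\xi_t^2\le8\theta^2$ if $t$ is not exposed. At a light step, $|\xi_td_t|\le2B\theta$. Hence
\begin{equation}\label{eq:chi}
\chi_t\le2B\theta\qquad\text{at every step that is not a conflict.}
\end{equation}

Let $\nu\le\nu'<T$. The conditional mean of each squared difference in $\Gamma_t$ is at most $(\delta^2/\tau)\sum_{r=t-\tau}^{t-1}d_r^2$. Lemma~\ref{lem:energy} therefore gives
\[
\E_{\nu'}\sum_{t\ge\nu'+\tau}\Gamma_t\le(1+\delta^2/2)\,\tau\cdot13B^2\le14\tau B^2 .
\]
So the expected number of exposed times from $\nu'$ onward is at most $15\tau B^2/\theta^2$. By \eqref{eq:crude}, the expected number of conflicts from $\nu'$ onward is at most $90\,\omega B^6/\theta^6$. Apply this at $\nu$ and immediately after each conflict. The probability of more than $m$ conflicts is at most $(90\,\omega B^6/\theta^6)^{m+1}=o(\omega^m)$. We exclude this event.

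\smallskip\noindent\emph{2. The other steps barely raise the error.}
For finite $J\le T$, let $Z_J$ be the sum of $\chi_t$ over the steps $t<J$ that are not conflicts. By \eqref{eq:chi}, \eqref{eq:ville}, and \eqref{eq:comp}, outside an event of probability $e^{-c/\theta}$ we have
\[
Z_J\le4\delta^2\sum_{t=\nu}^{J-1}d_t^2+16\delta+\frac\alpha2\qquad\text{for all such }J.
\]
There are at most $m$ conflicts, so \eqref{eq:descent} gives $\sum_{t=\nu}^{J-1}d_t^2\le4(\frac12+4mB^2+Z_J)$. For small $\delta_0$, these two bounds imply
\begin{equation}\label{eq:Z}
Z_J\le\alpha .
\end{equation}

\smallskip\noindent\emph{3. Light steps do not assist heavy ones.}
We must control the term $\langle G,z\rangle$ in \eqref{eq:growth}, although $G$ depends on the future. We do so by showing that even a large multiple of $z$ keeps $\phi$ bounded. Put
\[
H:=(m+2)\tau,\qquad \sigma:=1+\frac{(5m+7)B^2+2B^4}{\alpha}.
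\]
For $\nu\le k<T$ and $k\le j\le\min\{k+H,T\}$, with sums taken over the light steps in $[k,j)$, let
\[
z_{k,j}:=\sum d_te_{i(t)},\qquad
V_{k,j}:=\phi(x_k+\sigma z_{k,j})+\sigma\sum(g^*_{i(t)}d_t)_+ .
\]
We claim that, outside an event of probability $C\tau^2e^{-c/\theta}$, all these $V_{k,j}$ are at most $2B^2$.

Fix $k$, and note that $V_{k,k}\le B^2/2$. At a light step $t\in[k,k+H)$ with $V_{k,t}\le2B^2$, define
\[
U_t:=\sigma|d_t|\Big(|\nabla_{i(t)}\phi(x_k+\sigma z_{k,t})|+|\nabla_{i(t)}\phi(x_{k(t)})|\Big)+\tfrac12\sigma^2d_t^2,
\]
and let $U_t:=0$ at all other times. By \eqref{eq:step}, $U_t$ bounds the increment of $V_{k,\cdot}$ as long as $V_{k,t}\le 2B^2$. For small $\delta_0$, Lemma~\ref{lem:smooth} and \eqref{eq:crude} give
\[
U_t\le4\sigma B\min\{|d_t|,\theta\}\le B^2/2,\qquad \E_tU_t\le C\delta/\tau .
\]
The claim can fail at $k$ only if $\sum_tU_t>3B^2/2$. The running sum must then first pass $B^2/2$, which requires $\sum_{t=k}^{k+H-1}d_t^2\ge B^2/(64\sigma^2H)$. This has probability at most $C\tau\,\E_\nu\sum_{t=k}^{k+H-1}d_t^2$. At that stopping time the running sum is at most $B^2$. Since $2\sum_t\E_tU_t\le C\delta\le B^2/4$, inequality \eqref{eq:ville} shows that a further rise of more than $B^2/2$ has conditional probability at most $e^{-c/\theta}$. Summing over $k\ge\nu$ and using Lemma~\ref{lem:energy} proves the claim. We exclude its exceptional event.

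Now suppose that $[k,j)$ contains at most $m+1$ heavy steps, and write $x_j-x_k=z_{k,j}+h$. Then $\|h\|_1\le\sqrt2(m+1)B$ and $\|\nabla\phi(x_j)\|_\infty\le3B$. By convexity and $\phi(x_j)\ge0$,
\[
2B^2\ge\phi(x_k+\sigma z_{k,j})\ge(\sigma-1)\langle\nabla\phi(x_j),z_{k,j}\rangle-5(m+1)B^2 .
\]
Also $\sum(g^*_{i(t)}d_t)_+\le2B^2/\sigma$. By the choice of $\sigma$, every $G$ with $G_i=\nabla_i\phi(x_j)+\lambda_ig_i^*$ and $1\le\lambda_i\le B^2$ satisfies
\begin{equation}\label{eq:light}
\langle G,z_{k,j}\rangle\le\alpha .
\end{equation}

\smallskip\noindent\emph{4. Each conflict gains at most $\rho^2$.}
Let $N_j\le m$ count the conflicts in $[\nu,j)$. We show by induction on $N_j$ that
\begin{equation}\label{eq:induct}
F_j\le\rho^{2N_j}\big(14+(2N_j+1)\alpha\big)\qquad\text{for all finite }j\in[\nu,T].
\end{equation}
If $N_j=0$, this follows from \eqref{eq:descent} and \eqref{eq:Z}. Otherwise, the same two facts show that the error rises by at most $\alpha$ after the last conflict. So it suffices to prove $F_j\le\rho^{2N_j}(14+2N_j\alpha)$ when step $j-1$ is a conflict.

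Let $\cH=\{t_1<\dots<t_b=j-1\}$ be the longest run of successive heavy steps that ends at $j-1$ and has all gaps at most $\tau$. The steps $t_2,\dots,t_b$ are conflicts, so $b\le m+1$. Take $k$, $q:=q_k$, and $G$ from Lemma~\ref{lem:growth}, and let $k':=\max\{k,\nu\}$. Since $k\ge t_1-\tau$, every heavy step in $[k',j)$ lies in $\cH$, and $j-k'\le H$. Moreover,
\[
N_{k'}\le N_j-1,\qquad q\le\rho^{N_j-N_{k'}}\le B .
\]
Thus \eqref{eq:light} applies to $z_{k',j}$.

If $k\ge\nu$, then \eqref{eq:growth} gives $F_j\le q^2F_k+\alpha$, and the induction hypothesis at $k$ gives the required bound.

If $k<\nu$, use \eqref{eq:heavy} together with \eqref{eq:base} at $x=x_\nu$. Since $Y_k,Y_\nu\le1$, the norms $\|\nabla\phi(x_j)-\nabla\phi(x_k)\|_\infty$ and $\|\nabla\phi(x_j)-\nabla\phi(x_\nu)\|_\infty$ differ by at most $2$, and their sum is at most $2Y_j+2$. Hence
\[
\tfrac12Y_j^2\le\tfrac12q^2+\tfrac12(q^2-1)+(2Y_j+2)+\alpha\le q^2+2Y_j+2 .
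\]
It follows that $Y_j\le(2+\sqrt{10})q$, so $F_j\le14q^2\le14\rho^{2N_j}$.

This proves \eqref{eq:induct}. A finite $T$ would then satisfy $F_T\le15\rho^{2m}<B^2/2$, contrary to its definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Choose $m$ so large that $K:=18\rho^m$ satisfies $m\log\rho\ge(1-\zeta)\log K$. Let $\nu_0:=\nu$, and let $\nu_{r+1}$ be the first $j\ge\nu_r$ with $Y_j>6\rho^mM_{\nu_r}$. By \eqref{eq:crude}, $M_{\nu_{r+1}}\le KM_{\nu_r}$. Lemma~\ref{lem:stage} gives
\[
\PP_\nu\Big(\sup_{j\ge\nu}Y_j>K^rM_\nu\Big)\le\PP_\nu(\nu_r<\infty)\le\omega^{mr}\le(K^{2r})^{-(1-\zeta)\kappa}.
\]
For $u\ge1$, take the least $r$ with $K^{2r}\ge u$. Then
\begin{equation}\label{eq:condtail}
\PP_\nu\Big(\sup_{j\ge\nu}Y_j^2>K^2uM_\nu^2\Big)\le u^{-(1-\zeta)\kappa}.
\end{equation}
The theorem is the case $\nu=0$.
\end{proof}

For the rate, we show that the accumulated error has light tails as long as the error stays below a fixed level.

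\begin{lemma}\label{lem:sum}
Let $\delta\le1/5$ and $B\ge Y_0>0$, and let $T:=\inf\{j:Y_j>B\}$. For each integer $\ell\ge1$, with probability at least $1-e^{-\ell}$,
\[
\sup_{t<T}\|x_t-x^*\|\le R_0+C\ell B,\qquad \frac1n\sum_{t<T}M_t^2\le C(R_0+\ell B)^2,
\]
where $C$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Put $r_t:=(\|x_t-x^*\|^2+B^2)^{1/2}$ and $\Delta_t:=(r_{t+1}^2-r_t^2)/(2r_t)$. Then $r_{t+1}-r_t\le\Delta_t$, and $|\Delta_t|\le2|d_t|$ for $t<T$. The optimality condition for the projection gives $r_{t+1}^2-r_t^2\le2\gamma\hat g_t\,(x^*-x_{t+1})_{i(t)}$. By convexity,
\[
\E_t\Delta_t\le\frac{\gamma}{r_t}\Big(\E_t\pi_t+\frac{\langle\nabla f(x_{k(t)}),x^*-x_t\rangle}{n}\Big)
\le\frac{\gamma}{r_t}\Big(\E_t\pi_t+\frac{D(x_t,x_{k(t)})-F_t}{n}\Big).
\]
Lemma~\ref{lem:smooth} and $\tau^2\le n$ give $\frac1n\sum_{t<J}D(x_t,x_{k(t)})\le\sum_{t<J}d_t^2$. So for finite $J\le T$,
\begin{equation}\label{eq:X}
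r_J+\frac\gamma n\sum_{t<J}\frac{F_t}{r_t}+\frac1B\sum_{t<J}\xi_t^2\le r_0+X_J,
\end{equation}
where
\[
X_J:=\sum_{t<\min\{J,T\}}\Big(\Delta_t-\E_t\Delta_t+\frac{\E_t\pi_t+d_t^2+\xi_t^2}{B}\Big).
\]
By \eqref{eq:crude}, Lemma~\ref{lem:energy}, and Doob's inequality, there is an absolute constant $C_0$ such that the increments of $X$ are at most $C_0B$, and $\E_\nu\sup_{J\ge\nu}|X_J-X_\nu|\le C_0B$ for all $\nu$. Each successive rise of $X$ by $eC_0B$ therefore has conditional probability at most $1/e$. Thus $\sup_JX_J\le(e+1)C_0\ell B$ with probability at least $1-e^{-\ell}$.

On this event the right side of \eqref{eq:X} is at most $W:=R_0+B+(e+1)C_0\ell B$. Hence $r_t\le W$ for $t<T$, and both $\frac\gamma n\sum_{t<T}F_t$ and $\sum_{t<T}\xi_t^2$ are at most $W^2$. Finally, \eqref{eq:descent} gives
\[
\frac12\sum_{t<T}M_t^2\le\sum_{t<T}F_t+\tau\sum_{t<T}(F_t-F_{t+1})_+\le\sum_{t<T}F_t+\tau\Big(F_0+\sum_{t<T}\xi_t^2\Big),
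\]
and the second bound follows since $\tau\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We may assume that $F_0>0$ and, by reducing $\delta_0$, that $p\ge1$. Integrating \eqref{eq:condtail}, with $\zeta/2$ in place of $\zeta$, gives
\begin{equation}\label{eq:moment}
\E_\nu\sup_{t\ge\nu}Y_t^{2p}\le(CM_\nu^2)^p .
\end{equation}
Choose an integer $1\le\ell\le C\log(2/\eta)$ such that $\PP(\sup_tY_t>2^\ell Y_0)\le\eta/4$ and $(\ell+1)e^{-\ell}\le\eta/4$. With probability at least $1-\eta/2$, we have $\sup_tY_t\le2^\ell Y_0$, and the conclusion of Lemma~\ref{lem:sum} holds for each $B=2^rY_0$ with $0\le r\le\ell$. Call this event $\mathcal E$.

On $\mathcal E$ we have $\sup_t\|x_t-x^*\|\le R_0+C\ell\sup_tY_t$. Together with Theorem~\ref{thm:tail}, this gives \eqref{eq:dist}.

Let $\bar Y_t:=\max_{t'\le t}Y_{t'}$, and label each $t\le j$ with the least $r\ge0$ such that $\bar Y_t\le2^rY_0$. On $\mathcal E$, some label occurs at least $j/(\ell+1)$ times. By Lemma~\ref{lem:sum}, one of the times with that label satisfies
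\[
M_t^2\le C\,\frac{n\ell}{j}\,(R_0+\ell\bar Y_t)^2 .
\]
Let $\nu$ be the first time at which this inequality holds. It is a stopping time, and $\nu\le j$ on $\mathcal E$. Applying \eqref{eq:moment} first at $\nu$ and then at $0$, we get
\[
\big\|Y_j^2\,\mathbf 1_{\nu\le j}\big\|_{L^p}\le C\big\|M_\nu^2\,\mathbf 1_{\nu\le j}\big\|_{L^p}\le C\,\frac{n\ell}{j}\,(R_0^2+\ell^2F_0).
\]
Markov's inequality for the $p$th power, at level $\eta/2$, gives \eqref{eq:rate}.
\end{proof}

\section{Proofs for the Quadratic Case}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take disjoint index sets $I_1$ and $I_2$, let $y_1$ and $y_2$ be the sums of the corresponding coordinates, and set
\[
f(x):=\frac{1-\mu}{2}(y_1+y_2)^2+\frac\mu2(y_1-y_2)^2 .
\]
For (a), take $|I_1|=h:=\lfloor\Lambda^2\rfloor$, $I_2=\emptyset$, and $\mu=0$. For (b), take $|I_1|=|I_2|=h:=\lfloor\Lambda^2/2\rfloor$ and $\mu:=n/(50hj)$. In both cases $h\ge\Lambda^2/4$, and $I:=I_1\cup I_2$ has at most $\Lambda^2$ elements. The Hessian entries lie in $[0,1]$, so the Lipschitz bounds hold. Start from $y_1=1$ and $y_2=0$, so that $F_0=1/2$ and $R_0^2=1/h$.

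Call $t$ a \emph{hit} if $i(t)\in I$. Only hits change $x$. A \emph{round} begins at a time when all readable iterates coincide, as they do at time $0$. It \emph{succeeds} if
\begin{itemize}
\item its first hit $t$ comes within $n$ iterations and has its index in $I_1$;
\item there are exactly $b-1$ hits in $(t,t+\tau]$, all with indices in $I_1$;
\item there are no hits in $(t+\tau,t+2\tau]$.
\end{itemize}
The next round then begins at $t+2\tau+1$. A successful round lasts at most $2n$ iterations. Its $b$ hits read the same point, so it keeps $y_2=0$ and multiplies $y_1$ by $-q$, where $q:=\gamma b-1>1$. Since $b\ge3$ and $\omega\le1/25$, the probability of success is at least
\[
\frac{1-e^{-1}}{2}\binom{\tau}{b-1}\Big(\frac hn\Big)^{b-1}(1-2\omega)
\ge\frac14\Big(\frac{\omega}{4b}\Big)^{b-1}\ge\Big(\frac{\omega}{8b}\Big)^{b-1}=q^{-2\kappa_b}.
\]
After $r$ successes the error is $q^{2r}F_0$. Taking the least $r$ with $q^{2r}\ge u$ proves (a).

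For (b), take the largest $r\ge0$ with $q^{-2r\kappa_b}\ge160\eta$. Then $r\le\log(1/\eta)$, and $a:=q^r$ satisfies $a^2\ge q^{-2}(160\eta)^{-1/\kappa_b}$. Suppose that the first $r$ rounds succeed and end at time $\nu$. Then $\nu\le j$ and $M_\nu=a$. Let $w_t$ be the value of $y_1-y_2$ at $x_t$. We have $|w_\nu|=a$ and
\[
\E_t(w_{t+1}-w_t)=-\frac{2\gamma\mu h}{n}\,w_{k(t)}=-\frac{\gamma}{25j}\,w_{k(t)} .
\]
By Lemma~\ref{lem:energy}, the martingale part of $w_t-w_\nu$ has conditional second moment at most $13a^2$. So $W:=\max_{(\nu-\tau)_+\le t\le j}(\E_\nu w_t^2)^{1/2}$ satisfies $W\le(1+\sqrt{13})a+W/25$. Hence $W\le5a$ and $\E_\nu|w_j|\ge a-W/25\ge4a/5$.

The Paley--Zygmund inequality now gives $\PP_\nu(|w_j|\ge2a/5)\ge1/160$. With probability at least $\eta$, therefore,
\[
F_j\ge\frac\mu2\Big(\frac{2a}{5}\Big)^2=\frac{nR_0^2a^2}{625\,j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
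Let the index in the hypothesis be $1$, and put $g_t:=\nabla_1f(x_t)$. Since $Q_{11}=1$, an update of coordinate $1$ adds $d_t$ to $g_t$ and leaves $Y_t^2-g_t^2$ unchanged.

(a) Suppose that $i(t)=1$ for all $t$. Then $g_{t+1}=g_t-\gamma g_{(t-\tau)_+}$, which gives the identity of power series
\[
(1-z+\gamma z^{\tau+1})\sum_{t\ge0}(g_{t+1}-g_t)z^t=-\gamma g_0\ne0 .
\]
If $(g_t)$ were bounded, the polynomial $w^{\tau+1}-w^\tau+\gamma$ would thus have all its roots in $|w|\le1$. At a root on the unit circle, $d\log\gamma/d\log w=\tau+w/(w-1)$ has real part $\tau+\frac12$. Such a root is simple and moves inward when $\gamma$ decreases. For a slightly smaller $\gamma$, all roots would then lie in $|w|<1$. By \citet{LM}, this happens exactly when $0<\gamma<2\sin\frac{\pi}{4\tau+2}$, which is a contradiction.

So $(g_t)$ is unbounded along this index sequence. Each of its finite prefixes has positive probability, and $\operatorname{dist}(x_t,S)\ge|g_t|/\Lambda$. This proves (a).

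(b) Let $b:=b_\gamma$ and $q:=\gamma b-1=\rho^{b-1}$. Call a time $\nu$ \emph{primed} if $0<M_\nu\le2|g_\nu|$. We have $\tau\ge2$ and $\gamma>2/(\tau+1)\ge\pi/(2\tau+1)$, so the argument for (a) applies. Along the constant index sequence, any time at which $|g_t|$ sets a record larger than $Y_0$ is primed. Hence a primed time occurs with positive probability.

Let $\nu$ be primed, and normalize so that $g_\nu=1$. We choose small constants $\alpha$, $c_1$, and $\delta_0$, in that order, depending only on $\gamma$ and $\zeta$. Put $J:=\lceil c_1n/\Lambda^2\rceil$. When $\omega\le c_1$, we have $\tau\le J\le2c_1n/\Lambda^2$.

Consider the event that the first update of coordinate $1$ from time $\nu$ onward comes at some $t\in[\nu+\tau,\nu+\tau+J)$, and that exactly $b-1$ more come in $(t,t+\tau]$. Its probability is at least
\[
\frac Jn\binom{\tau}{b-1}n^{-(b-1)}\Big(1-\frac1n\Big)^{3J}\ge c_2\Big(\frac{\tau}{n\Lambda}\Big)^{b-1},
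\]
where $c_2>0$ depends only on $c_1$ and $b$, and we have used $b\ge3$.

Condition on these $b$ times. They cut $[\nu,t+\tau]$ into at most $b+1$ stretches, each of length at most $3J$, in which the indices are independent and uniform on $\{2,\dots,n\}$. For such indices Lemma~\ref{lem:energy} holds with $2\delta$ in place of $\delta$, because each index has probability at most $2/n$. Suppose that a stretch begins with $M\le3q$. Then, by Cauchy--Schwarz and $\|Qe_1\|\le\Lambda$, the sums over that stretch satisfy
\[
\E\sum_r|Q_{1,i(r)}d_r|\le\Big(\frac{6J\Lambda^2}{n}\Big)^{1/2}(13\cdot9q^2)^{1/2}\le38q\sqrt{c_1},
\qquad
\E\sum_r\xi_r^2\le252\,\delta q^2 .
\]
Call the stretch \emph{quiet} if both sums are at most $\alpha$. For small $c_1$ and $\delta_0$, it is quiet with conditional probability at least $1-1/(2b+2)$. During a quiet stretch, $g$ changes by at most $\alpha$ and $Y^2$ rises by at most $2\alpha$.

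All $b$ updates of coordinate $1$ read iterates with times in $[\nu,t]$. As long as the stretches are quiet, each of these updates therefore changes $g$ by $-\gamma+O(\alpha)$, with implied constants depending only on $\gamma$. Consequently $|g|\le q+O(\alpha)$ and $Y^2-g^2\le3+O(\alpha)$ throughout. In particular, the next stretch begins with $M\le3q$. So all stretches are quiet with probability at least $1/2$. In that case, at time $\nu':=t+\tau+1$,
\[
|g_{\nu'}|=q+O(\alpha),\qquad M_{\nu'}^2\le3+q^2+O(\alpha).
\]
Since $q>1$, the time $\nu'$ is primed if $\alpha$ is small.

Repeating the argument $r$ times multiplies $|g|$ by at least $(q-O(\alpha))^r$, with probability at least $\big(\frac{c_2}{2}(\tau/(n\Lambda))^{b-1}\big)^r$. Because $F_t\ge g_t^2/2$, this is a power-law lower bound with exponent
\[
\frac{(b-1)\log(n\Lambda/\tau)+\log(2/c_2)}{2\log(q-O(\alpha))}.
\]
Finally, $\log q=(b-1)\log\rho$ and $n\Lambda/\tau\ge\delta_0^{-2}$. For small $\alpha$ and $\delta_0$, the exponent is therefore at most $(1+\zeta)\log(n\Lambda/\tau)/(2\log\rho)$.
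\end{proof}

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{Freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1, 1973.
\end{thebibliography}

\end{document}
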